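# Denoising at Small Constant Noise Is Tractable in Every Sparse Graphical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many machine learning tasks require inferring a vector of labels from a noisy copy of it, with a graphical model as the prior. Inference is NP-hard in the worst case, but one expects it to become easy when the copy is accurate. Existing guarantees confirm this when the observations overpower the potentials of the model. The noise they tolerate therefore vanishes as the potentials grow, and they exclude hard constraints.

We show that the dependence on the potentials is unnecessary. Below a noise level that depends only on the maximum degree $\Delta$, a polynomial-time algorithm approximates the MAP value, the marginals and the partition function of the posterior, and samples from it, with high probability over the observations. The graph and the potentials are otherwise arbitrary. For binary labels flipped with probability $p$, it suffices that $p\le c\Delta^{-10}$, whereas posterior sampling is intractable for $p\ge100/\Delta$ unless NP = RP. We also show that the noise level below which every model has a local denoiser is $\Theta(\Delta^{-2})$.

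## 1 Introduction

Denoising is one of the oldest uses of graphical models. A labeling $Y$ is drawn from a distribution given by a product of local factors, each label passes through a noisy channel, and we observe the result $X$. Examples include image restoration [15] and the decoding of sparse codes. The problem also appears at every step of a diffusion model, whose score function is determined by the posterior marginals of $Y$ given $X$.

Depending on the application, one wants a most likely labeling, the marginals of the posterior, or a sample from it. All three are NP-hard to obtain in the worst case, even on graphs of bounded degree [1, 27]. In denoising, however, only the model is chosen in the worst case. The observation is generated from that model, and it may agree with the ground truth almost everywhere.

The usual way to exploit this is to treat the observations as a strong external field. If the field dominates the interactions, then correlations decay and standard algorithms apply. For example, Zhang and Gopalakrishnan [29] prove that Gibbs distributions can be denoised locally, below a noise level that depends on the graph and on the temperature. Such arguments leave open the following question:

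> Is there a positive noise level, depending only on the degree, below which inference is tractable in *every* graphical model?

Hard constraints show why the answer is not obvious. Under constant noise, $X$ can violate a constant fraction of the constraints, and without $X$ it is NP-hard to find even one labeling of positive probability.

Our main result answers the question affirmatively. We also prove a lower bound showing that the noise level must decrease polynomially with the degree. Together, these identify the threshold for posterior sampling as $\Delta^{-\Theta(1)}$, assuming NP $\ne$ RP. We do not determine the exponent.

The starting point is an idea of Globerson, Roughgarden, Sontag and Yildirim [17], who studied recovery from noisy edge labels. They observed that an optimal labeling cannot be improved by flipping a connected region of its errors. Each such region therefore certifies an event that is exponentially unlikely, and there are only exponentially many regions to consider. They used this to bound Hamming error, and relied on planarity for computation. We use it to bound the size of the regions that an algorithm has to search. Our algorithm has two stages. The first switches the prior on gradually and tracks the optimal labeling by local moves. The second expands the posterior around that labeling.

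## 2 Related Work

Our problem combines a worst-case model with a random observation. We review the closest settings and the tools that we borrow.

**Inference with Strong Fields:** Helmuth et al. [20] give counting and sampling algorithms for bounded-degree Ising models with independent random fields. El Alaoui et al. [11] analyze Glauber dynamics in a similar regime. For general graphs, both need the fields to be strong relative to the couplings. In our setting the fields have constant strength, and the couplings may be arbitrarily large or infinite.

**Denoisers for Diffusion Models:** The closest result is Theorem 6 of [29]. It shows that conditional mutual information decays exponentially in a weakly noised Gibbs distribution, with a threshold that depends on the inverse temperature. Mei and Wu [24] approximate denoisers of graphical models in regimes where variational inference is accurate. Bhatt et al. [3] study local denoisers for random constraint satisfaction problems. Our guarantees hold for every model of a given degree.

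**Amenable Graphs:** El Alaoui and Montanari [12] show that local algorithms are nearly optimal on amenable graphs when a small fraction of the labels is revealed exactly. We assume neither condition.

**Channel Coding:** Kovalev and Pryadko [23] and Gottesman [19] count connected error clusters to prove thresholds for sparse codes under minimum-weight decoding, which need not be efficient. Efficient local decoders have been analyzed under expansion [14] or confinement [25] assumptions. These works concern linear constraints and the recovery of one message. We allow frustrated real-valued potentials and compute with the whole posterior.

**Approximate Counting:** Our second stage is in the tradition of truncated recursions for ratios of partition functions [28] and of expansions around a ground state [21]. The usual expansions start from a known ground state and require all connected deviations from it to have small weight. We have neither property. Our locality theorem uses the disagreement percolation argument of van den Berg [2].

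**Leakage Resilience:** Our lower bound combines three known ideas: the hardness of equations over non-abelian groups [18], the randomization of group products [22], and the reduction of noisy observations to random probing of secret shares [10].

## 3 Preliminaries

A *model* consists of a set $V$ of $N$ nodes, a label set $[q]$, and factors $\psi_f:[q]^f\to[0,1]$ indexed by a family $\mathcal F$ of subsets of $V$. The graph $G$ joins two nodes if they share a factor. We assume that its degree is at most $\Delta$, where $\Delta\ge2$, so that $|\mathcal F|\le 2^\Delta N$. Write $\psi(y)=\prod_f\psi_f(y_f)$. A labeling $y$ is *feasible* if $\psi(y)>0$, and we assume that one exists.

**The Generative Model:** The ground truth $Y$ is drawn from the prior $\mu\propto\psi$. Given $Y$, the observations $X_v$ are independent, with known densities $g_v(\cdot\mid Y_v)$. Let
$$b_v(c,c')=\int\sqrt{g_v(x\mid c)\,g_v(x\mid c')}\,dx .$$
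The observations have *noise level* $\theta>0$ if $\sum_{c'\ne c}b_v(c,c')\le\theta$ for all $v$ and $c$. Three standard cases are:

- Binary labels flipped with probability $p$ have $\theta=2\sqrt{p(1-p)}$.
- Labels $\pm1$ with Gaussian noise of variance $s^2$ have $\theta=e^{-1/(2s^2)}$.
- Labels masked with probability $p$ have $\theta=(q-1)p$.

**Inference:** Let $\ell(y)=\prod_v\ell_v(y_v)$, where $\ell_v$ is the likelihood $g_v(X_v\mid\cdot)$ scaled to have maximum 1. The posterior is $\ell(y)\psi(y)/Z_X$, where $Z_X=\sum_y\ell(y)\psi(y)$.

**Definition 3.1 (Accurate Inference).** An algorithm is *$\delta$-accurate* on $X$ if it outputs:

- (a) a labeling whose posterior probability is at least $1-\delta$ times the maximum;
- (b) the value $Z_X$, within a factor $e^{\pm\delta}$;
- (c) the posterior marginal of every node, within total variation distance $\delta$;
- (d) a random labeling whose law is within total variation distance $\delta$ of the posterior.

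We regard $q$ and $\Delta$ as constants, and charge unit cost for arithmetic operations, comparisons and square roots. Let $\tau\le1/4$ be a lower bound on the positive entries of the tables $\psi_f$ and $\ell_v$. Our running time depends on these entries only through $\log\log(1/\tau)$, which for rational tables is logarithmic in their bit length.

**Connected Sets:** Let $D(y,y')$ be the set of nodes where two labelings differ. Let $S^+$ be the set $S$ together with its neighbors. Components of a set are taken in the subgraph of $G$ that it induces. We use two standard facts.

- **(F1)** At most $(e\Delta)^t$ connected sets of size $t$ contain a given node [5].
- **(F2)** Let $\pi$ be a product of node terms and factor terms, with $\pi(y)>0$. The ratio $\pi(y')/\pi(y)$ depends only on the labels in $D(y,y')^+$. It equals the product of the ratios obtained by changing $y$ to $y'$ on each component of $D(y,y')$ separately.

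Fact (F2) holds because every factor is a clique of $G$, and so meets at most one component.

**A Non-Example:** Small noise does not make the posterior weakly dependent in the usual sense. Suppose that $G$ is a path and the factors force neighboring labels to be equal. For every flip probability $p>0$, fixing one endpoint determines the other, and Glauber dynamics cannot move. On a long path $X$ is infeasible with high probability, so we cannot expand the posterior around it either. This model is easy, but a general method must cope with all three obstacles.

## 4 Inference in Bounded-Degree Models

Throughout Sections 4.1 and 4.2, let $\delta\in(0,1/2]$ and set
$$\lambda=4e\Delta,\qquad \rho=\theta^{1/5},\qquad \kappa=(2N/\delta)^2,\qquad C=16\kappa^4 .$$
We assume that $\rho\le1/\lambda$. Let $m$ be the least integer such that
$$C^2\rho^m\le\frac{\delta}{20N^2}.\tag{1}$$
Then $m=O(\log(N/\delta))$. By (F1), we can enumerate all connected sets of at most $m$ nodes, with all their labelings, in polynomial time.

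### 4.1 The Algorithm

We first soften the hard constraints. Put $\eta=\tau^{|\mathcal F|+N+2}$, and obtain $\tilde\psi$ from $\psi$ by replacing each zero entry of each factor with $\eta$. Almost surely,
$$\tilde\psi(y)\le\eta\ \text{ for infeasible }y,\qquad \psi(Y)\ge\ell(Y)\psi(Y)\ge4\eta.\tag{2}$$
For $\gamma\in[0,1]$ define the tempered weight
$$\pi_\gamma(y)=\ell(y)\,\tilde\psi(y)^\gamma .$$
Call $z$ *near-optimal for $\gamma$* if $\pi_\gamma(z)\ge\frac12\max_y\pi_\gamma(y)$.

Let $J$ be the least positive integer with $\eta^{|\mathcal F|2^{-J}}\ge\frac12$. Then $J=O(\log N+\log\log(1/\tau))$, and a maximizer of $\ell$ is near-optimal for $2^{-J}$. The first stage doubles $\gamma$ until it reaches 1, in the spirit of graduated optimization [4].

> **Algorithm 1**
>
> 1. Set $z_v\leftarrow\arg\max_c\ell_v(c)$ for every $v$.
> 2. For $\gamma=2^{-J+1},2^{-J+2},\dots,1$, run the following *phase*. Set $y\leftarrow z$, repeat steps (i) and (ii) $\lceil N\ln(N\ln(C)/\delta)\rceil$ times, and then set $z\leftarrow y$.
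>    - (i) Among $y$ and the labelings that differ from $y$ on a connected set of at most $m$ nodes, move to one that maximizes $\pi_\gamma$.
>    - (ii) For each component of $D(y,z)$, reset $y$ to $z$ on that component if this increases $\pi_\gamma$.
> 3. Output $z$. Compute the partition function, the marginals and a sample from recursion (6) below, truncated at $m$ nodes.

### 4.2 An Upper Bound

This section proves our main result.

**Theorem 4.1.** *Suppose that $\theta\le(4e\Delta)^{-5}$. For every model of degree at most $\Delta$, Algorithm 1 is $\delta$-accurate with probability at least $1-\delta$ over $X$. Its running time is polynomial in $N$, $1/\delta$ and $\log\log(1/\tau)$.*

The randomness of $(X,Y)$ enters only through the first lemma. It says that the ground truth outweighs the labelings that differ from it on a substantial part of a large connected set. Write $r_\gamma(y)=\pi_\gamma(y)/\pi_\gamma(Y)$.

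**Lemma 4.2.** *With probability at least $1-\delta$, every nonempty connected set $U$ and every $\gamma\in[0,1]$ satisfy*
$$\sum_{y:\,D(y,Y)\subseteq U}\theta^{-2|D(y,Y)|}\,r_\gamma(y)\ \le\ \kappa\lambda^{2|U|}.\tag{3}$$

*Proof:* By (2), for all $\gamma\in[0,1]$,
$$r_\gamma(y)\le\bar r(y):=\frac{\ell(y)}{\ell(Y)}\max\Big\{1,\frac{\mu(y)}{\mu(Y)}\Big\}.$$
Fix a set $S$. If $D(y,u)=S$, then the expectation of $\sqrt{\ell(y)/\ell(Y)}$ given $Y=u$ is $\prod_{v\in S}b_v(u_v,y_v)$. Hence
$$\mathbf E\sum_{y:\,D(y,Y)=S}\sqrt{\bar r(y)}\ \le\sum_{u,y:\,D(u,y)=S}\Big(\mu(u)+\sqrt{\mu(u)\mu(y)}\Big)\prod_{v\in S}b_v(u_v,y_v)\ \le\ 2\theta^{|S|}.$$
The last step uses $\sqrt{\mu(u)\mu(y)}\le(\mu(u)+\mu(y))/2$ and the symmetry of $b_v$. This is where the potentials drop out of the analysis.

Summing over $S\subseteq U$, the random variable
$$M_U=\sum_{y:\,D(y,Y)\subseteq U}\theta^{-|D(y,Y)|}\sqrt{\bar r(y)}$$
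has mean at most $2\cdot2^{|U|}$. By Markov's inequality, it exceeds $(2N/\delta)\lambda^{|U|}$ with probability at most $(\delta/N)(2e\Delta)^{-|U|}$. By (F1), these probabilities sum to at most $\delta$ over all connected $U$. Finally, the left side of (3) is at most $M_U^2$. ∎

Assume from now on that (3) holds. The algorithm does not know $Y$, so we need a similar statement centered at a labeling that it does know. The next lemma provides one by adapting the flipping argument of [17]. It controls *two* deviations at once, which both stages require.

**Lemma 4.3 (Flipping Lemma for Pairs).** *Let $\alpha,\beta\in[0,1]$, let $z$ be near-optimal for $(\alpha+\beta)/2$, and put $w_\alpha(y)=\pi_\alpha(y)/\pi_\alpha(z)$. For every nonempty connected set $T$,*
$$\sum_{y,y':\ D(y,z)\cup D(y',z)=T}w_\alpha(y)\,w_\alpha(y')\ \le\ C\rho^{2|T|}.$$

*Proof:* Let $K$ be the union of the components of $D(z,Y)$ that meet $T^+$. The set $U=T\cup K$ is connected. Put $B=\kappa\lambda^{2|U|}$. For a labeling $y$, let $\bar y$ equal $y$ on $U$ and $Y$ elsewhere. In particular, $D(\bar z,Y)=K$.

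If $D(y,z)\subseteq T$, then $y$ and $\bar y$ agree on $T^+$, and so do $z$ and $\bar z$. Thus (F2) gives
$$w_\alpha(y)=r_\alpha(\bar y)/r_\alpha(\bar z).$$

We first bound the denominator. Let $\gamma=(\alpha+\beta)/2$. Resetting $z$ to $Y$ on $K$ multiplies $\pi_\gamma$ by $1/r_\gamma(\bar z)$, so near-optimality implies $r_\gamma(\bar z)\ge1/2$. Also $r_\gamma^2=r_\alpha r_\beta$, and (3) gives $r_\beta(\bar z)\le B\theta^{2|K|}$. Therefore
$$1/r_\alpha(\bar z)\le4B\theta^{2|K|}.$$

Now take a pair $y,y'$ in the sum. At each node of $U\setminus K$, the labeling $z$ agrees with $Y$, and at least one of $y,y'$ does not. Hence
$$|D(\bar y,Y)|+|D(\bar y',Y)|\ge|U|-|K|.$$
The map $y\mapsto\bar y$ is injective on the labelings in question. Applying (3) twice gives
$$\sum_{y,y'}r_\alpha(\bar y)\,r_\alpha(\bar y')\le B^2\theta^{2(|U|-|K|)}.$$

The sum in the lemma is therefore at most $16B^4\theta^{2|U|}=C(\lambda^8\rho^{10})^{|U|}$. This is at most $C\rho^{2|T|}$, because $\lambda\rho\le1$ and $|U|\ge|T|$. ∎

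**Analysis of the First Stage:** We show that the current labeling always differs from a global optimum only on small components. Step (i) can then close a $1/N$ fraction of the remaining gap.

**Lemma 4.4.** *If a phase with parameter $\gamma$ starts from a labeling $z$ that is near-optimal for $\gamma/2$, then it ends with $\pi_\gamma(y)\ge e^{-\delta}\max\pi_\gamma$.*

*Proof:* Apply Lemma 4.3 with $\alpha=\gamma$ and $\beta=0$. Let $y^*$ maximize $\pi_\gamma$, and call $\ln(\pi_\gamma(y^*)/\pi_\gamma(y))$ the *gap*. For a set $T$, let $y_T$ equal $y$ on $T$ and $z$ elsewhere, and define $y_T^*$ in the same way.

For each component $T$ of $D(y^*,z)$, the pair $(y_T^*,z)$ shows that $w_\gamma(y_T^*)\le C$. By (F2), the initial gap is at most $N\ln C$.

Consider the start of an iteration, and let $T$ be a component of $D(y,z)\cup D(y^*,z)$. Step (ii) ensures that no component of $D(y,z)$ lowers the weight of $z$, so $w_\gamma(y_T)\ge1$. Resetting $y^*$ to $z$ on $T$ cannot increase its weight, so $w_\gamma(y_T^*)\ge1$. Lemma 4.3 now gives $C\rho^{2|T|}\ge1$, and (1) implies $|T|\le m$.

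Every component of $D(y,y^*)$ lies in such a set $T$. Changing $y$ to $y^*$ on any one of these components is therefore allowed in step (i). There are at most $N$ components, and by (F2) their gains in $\ln\pi_\gamma$ sum to the gap. So step (i) multiplies the gap by at most $1-1/N$, and step (ii) does not increase it. After the prescribed number of iterations, the gap is at most $\delta$. ∎

Since $e^{-\delta}\ge1/2$, the lemma applies to every phase by induction. The final labeling $z$ satisfies $\pi_1(z)\ge e^{-\delta}\max\pi_1\ge2\eta$, so it is feasible by (2). As $\pi_1\ge\ell\psi$, with equality on feasible labelings, $z$ meets requirement (a).

**Analysis of the Second Stage:** We return to the original factors. For a set $S$, let
$$w(S)=\sum_{y:\,D(y,z)=S}\frac{\ell(y)\psi(y)}{\ell(z)\psi(z)}.$$
By (F2), $w$ is multiplicative over components, and $w(\emptyset)=1$. Each summand is at most $w_1(y)$. Apply Lemma 4.3 with $\alpha=\beta=1$, and use (F1) and $e\Delta\rho\le1/4$. For every node $v$ and every integer $t\ge0$, we get
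$$\sum_{\substack{T\ni v\text{ connected}\\ |T|>t}}\ \sum_{S\cup S'=T}w(S)\,w(S')\ \le\ C\sum_{j>t}(\rho/4)^j\ \le\ \tfrac13C\rho^t.\tag{4}$$

For $B\subseteq A\subseteq V$, define
$$Z(A)=\sum_{S\subseteq A}w(S),\qquad R(A,B)=\frac{Z(A\setminus B)}{Z(A)}\in(0,1].\tag{5}$$
Let $\mathcal S(A,B)$ consist of the nonempty sets $S\subseteq A$ all of whose components meet $B$. Any subset of $A$ splits into the union $S$ of its components that meet $B$ and an arbitrary subset of $A\setminus(B\cup S^+)$. This gives
$$\frac1{R(A,B)}=1+\sum_{S\in\mathcal S(A,B)}w(S)\,R\big(A\setminus B,\ (A\setminus B)\cap S^+\big).\tag{6}$$
The recursion terminates, since the sum is empty when $B=\emptyset$ and $A$ shrinks otherwise.

Some weights $w(S)$ may be large, so we must avoid paying for the same region many times. This is why (6) removes the whole set $B$ in one step. A *branch* from $(A_1,B_1)=(A,\{v\})$ is a nonempty sequence $S_1,\dots,S_k$ such that
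$$S_i\in\mathcal S(A_i,B_i),\qquad A_{i+1}=A_i\setminus B_i,\qquad B_{i+1}=A_{i+1}\cap S_i^+ .$$

**Lemma 4.5.** *For a branch, let $S=S_1\cup S_3\cup\cdots$ and $S'=S_2\cup S_4\cup\cdots$. Then $S\cup S'$ is connected and contains $v$, and $\prod_iw(S_i)=w(S)w(S')$. Moreover, the pair $(S,S')$ determines the branch.*

*Proof:* The set $S_1$ is connected and contains $v$, and every component of $S_{i+1}$ meets $S_i^+$. This proves the first claim.

Next, $A_{i+2}=A_{i+1}\setminus S_i^+$. So for $j\ge i+2$, the set $S_j$ neither meets nor neighbors $S_i$. This proves the product formula.

For the last claim, note that $B_i$ is disjoint from $S_j$ when $j>i$, because $S_j\subseteq A_{i+1}$. It is also disjoint from $S_j$ when $j\le i-2$, because $B_i\subseteq A_i$. Thus $S_i$ is the union of the components that meet $B_i$, taken in $S$ for odd $i$ and in $S'$ for even $i$. This recovers the branch one set at a time, and the branch ends when the union is empty. ∎

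The algorithm evaluates (6) from $(A,\{v\})$, and drops a term as soon as its branch covers more than $m$ nodes. By Lemma 4.5 and (F1), at most $\sum_{t\le m}(3e\Delta)^t$ branches survive. They can be listed by enumerating pairs $(S,S')$, and each required weight is a sum of at most $q^m$ terms. The computation therefore takes polynomial time.

Dropping a term replaces a ratio in $(0,1]$ by zero, and the map $x\mapsto1/(1+x)$ is 1-Lipschitz on $[0,\infty)$. By induction on the recursion, the error in $R(A,\{v\})$ is at most the sum of $\prod_iw(S_i)$ over the dropped branches. By Lemma 4.5 and (4), this is at most $C\rho^m$.

Equations (6) and (4), with $t=0$, also give $1/R(A,\{v\})\le1+C/3\le C$. By (1), the relative error is thus at most $\delta/(20N^2)$. Each $1/Z(A)$ is a product of at most $N$ such ratios, so we obtain any $Z(A)$ within a factor $e^{\pm\delta/(10N)}$. Since $Z_X=\ell(z)\psi(z)Z(V)$, this proves (b).

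To sample, start with $y=z$ and $A=V$. While $A$ is nonempty, pick $v\in A$ and choose one of the following options with probability proportional to its weight.

- With weight $Z(A\setminus\{v\})$, keep $y_v=z_v$ and remove $v$ from $A$.
- For each labeling $u$ such that $S=D(u,z)$ is a connected subset of $A$ containing $v$: with weight $\frac{\ell(u)\psi(u)}{\ell(z)\psi(z)}Z(A\setminus S^+)$, copy $u$ into $y$ on $S$ and remove $S^+$ from $A$.

These weights sum to $Z(A)$, and the procedure samples the posterior exactly. The algorithm omits the options with $|S|>m$, which have total probability at most $C\rho^m$ by (4). It also uses the approximate values of $Z$, which changes each remaining probability by a factor within $e^{\pm\delta/(5N)}$. Each of the at most $N$ steps therefore has total variation error below $\delta/N$, proving (d).

The first step fixes the label of $v$, and we may choose any node as $v$. Its probabilities give the marginals in (c). This completes the proof of Theorem 4.1.

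**Remark 4.6.** For binary labels flipped with probability $p$, the theorem applies when $p\le\frac14(4e\Delta)^{-10}$. This constant is far too small for practical use, and we have not optimized it. Sections 5.1 and 5.2 give much larger constants for weaker conclusions.

### 4.3 Lower Bound

We now show that the noise must decrease polynomially with the degree. The difficulty is that a reduction has to produce a typical observation without knowing the ground truth. We build a model whose observation reveals almost nothing about the solution that it encodes.

**Theorem 4.7.** *Fix a rational $p\in(0,1/2]$ and an integer $\Delta\ge100/p$. Consider binary models of degree at most $\Delta$, with each label flipped with probability $p$. Suppose that a randomized polynomial-time algorithm samples the posterior of every such model with total variation error at most $1/4$ in expectation over $X$. Then NP = RP.*

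*Proof:* We reduce from MaxCut on an $n$-vertex graph without isolated vertices.

*Equations.* Work in the symmetric group $\Gamma$ on three letters. Introduce an unknown $t_u$ for each vertex. For each edge $uv$, introduce $n$ unknowns $s$, each subject to
$$s^3=1,\qquad s\,(t_ut_v)\,s=t_ut_v .$$
There are three choices for $s$ if $t_ut_v$ is odd, and one if it is even. The signs of the $t_u$ define a cut, and a cut of size $c$ arises from exactly $3^{n+nc}$ solutions. A uniformly random solution thus gives a maximum cut with probability at least $1-(2/3)^n$.

By adding unknowns that are determined by the others, we put every equation in the form $ab=c$. The identity is expressed by $ee=e$. We also split each unknown into one copy per occurrence, chained by $a_ie_i=a_{i+1}$ and $e_ie_i=e_i$. Every unknown then occurs at most four times.

*Spreading the unknowns out.* Take a base point $o$. For each unknown, take a directed loop of $n$ edges through $o$. For each equation $ab=c$, take a triangle $PQR$ with side $n$, divided into $n^2$ unit triangles. Glue its sides $PQ$, $QR$ and $PR$ to the loops of $a$, $b$ and $c$. In the resulting multigraph, every edge lies in at most four unit triangles, and every vertex other than $o$ has degree at most 10.

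Assign an element of $\Gamma$ to each directed edge, with the inverse on its reversal. Call the assignment *flat* if the product around every unit triangle is 1. Within one large triangle, before gluing, this means that the edges $uv$ carry $\phi_u^{-1}\phi_v$ for some function $\phi$ on the vertices.

The products along the loops of a flat assignment therefore solve the equations. Every solution arises from equally many flat assignments: there are $6^{n-1}$ choices on each loop, and then a free choice of $\phi$ at each interior vertex.

*Short cycles reveal nothing.* We claim that in a flat assignment, every closed walk of length less than $n/2$ has product 1. This is clear if the walk avoids the loops, since it then stays in one large triangle.

Otherwise, split the walk at its visits to the loops. Each piece joins two boundary points of one large triangle. Points on different sides, at distances $i$ and $j$ from the common corner, are at distance $\max\{i,j\}$ in the triangle. So each piece can be replaced by a boundary path that has the same product and is at most twice as long. The result is a closed walk of length less than $n$ on the loops. Its edges form a tree, so its product is 1.

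*The model.* Encode the element on each edge by three bits. Represent each bit as the parity of $k=\lceil2.1/p\rceil$ binary *shares*. The shares are the nodes of the model. Each unit triangle has one factor, the indicator that its edges encode elements of $\Gamma$ with product 1. The degree is at most $36k\le100/p$. A sample from the prior encodes a uniform flat assignment, and hence a uniform solution.

*Simulating the observation.* A flip with probability $p$ is equivalent to keeping a share with probability $1-2p$ and otherwise replacing it by a fresh random bit. Call an edge *exposed* if all $k$ shares of one of its bits are kept. Edges are exposed independently, each with probability at most $3e^{-4.2}<1/20$. Given which shares are kept, the observations on an unexposed edge are uniform and independent of everything else.

An exposed simple cycle of length at least $n/2$ contains a path of at least $n/2-2$ edges that avoids $o$. The probability that such a path exists is at most $\mathrm{poly}(n)\,(10/20)^{n/2-2}=o(1)$.

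Fix a set of kept shares for which there is no such cycle. Every exposed simple cycle then has product 1. So the exposed edges carry $\phi_u^{-1}\phi_v$ for some function $\phi$ with $\phi_o=1$.

Let $\sigma_o=1$, and let the other $\sigma_u$ be independent and uniform in $\Gamma$. Replacing the element $a$ on each edge $uv$ by $\sigma_u^{-1}a\sigma_v$ preserves the uniform law on flat assignments. It also replaces $\phi_u$ by $\phi_u\sigma_u$. The elements on the exposed edges therefore have the same joint law as $(\sigma_u^{-1}\sigma_v)$, whatever the solution.

We can thus simulate $X$ within total variation distance $o(1)$ in polynomial time. We put $\sigma_u^{-1}\sigma_v$ on every edge, choose random shares, and add noise.

On a genuine observation, the law of the algorithm's output is within $1/4$ of the prior. On the simulated observation, the output therefore encodes a maximum cut with probability at least $3/4-o(1)$. The size of a cut can be checked, so NP = RP. ∎

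## 5 Extensions

This section treats local denoisers (Section 5.1), improves the constant for grids (Section 5.2), and allows a ground truth that is not random (Section 5.3).

### 5.1 Local Denoisers

Fix a node $v$, and let $W$ be the ball of radius $h\ge1$ around it. We ask when the observations $X_W$ suffice to approximate the marginal of $v$, regardless of computation. Write $\|\cdot\|$ for total variation distance.

**Theorem 5.1.**

1. *Every model of degree at most $\Delta$ satisfies*
$$\mathbf E\,\big\|\Pr[Y_v\in\cdot\mid X]-\Pr[Y_v\in\cdot\mid X_W]\big\|\le((\Delta-1)\theta)^{h+1}.$$
*For binary flips, this decays exponentially whenever $p\le1/(4\Delta^2)$.*
2. *Let $\Delta$ be even and $2/\Delta^2<p<1/2$. There is an $\varepsilon>0$ such that, for every $h$, some binary model of degree at most $\Delta$ has a node whose marginal no function of $X_W$ approximates with expected error below $\varepsilon$.*

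*Proof:* (1) Let $Y'$ be a conditionally independent copy of $Y$ given $X_W$. Fix a nonempty set $S\subseteq W$. Let $P(s,x)$ be the joint density of $(Y_S,X_W)$, with marginals $P(s)$ and $P(x)$. For $s\ne s'$ we have $P(x)\ge P(s,x)+P(s',x)$, so
$$\Pr[Y_S=s,\,Y'_S=s']\le\frac12\int\sqrt{P(s,x)P(s',x)}\,dx\le\frac{P(s)+P(s')}4\prod_{u\in S}b_u(s_u,s'_u).$$
Summing over the pairs that differ at every node of $S$ gives $\Pr[S\subseteq D(Y,Y')]\le\theta^{|S|}/2$.

At most $\Delta(\Delta-1)^{h-1}$ paths of $h+1$ nodes start at $v$. The probability that one of them lies in $D(Y,Y')$ is thus at most $((\Delta-1)\theta)^{h+1}$.

If none does, then the component of $v$ in $D(Y,Y')$, which may be empty, lies inside $W$. Exchanging $Y$ and $Y'$ on this component is a measure-preserving involution. It swaps $Y_v$ with $Y'_v$ and fixes $X_W$ and $Y_{V\setminus W}$. Hence, for every set $A$ of labels determined by $(X_W,Y_{V\setminus W})$,
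$$\Pr[Y_v\in A]-\Pr[Y'_v\in A]\le((\Delta-1)\theta)^{h+1}.$$
Choosing the best such $A$ gives
$$\mathbf E\,\big\|\Pr[Y_v\in\cdot\mid X_W,Y_{V\setminus W}]-\Pr[Y_v\in\cdot\mid X_W]\big\|\le((\Delta-1)\theta)^{h+1}.\tag{7}$$
The conditional expectation of the first term given $X$ is $\Pr[Y_v\in\cdot\mid X]$, so Jensen's inequality finishes the proof.

(2) We follow the stability argument for sparse codes [26]; see also [9]. Take a complete tree with branching factor $d=\Delta/2$. The leaves have independent uniform labels, and each internal label is the parity of its children. Let $\varepsilon_h$ be the least probability of error in guessing the root from the observations of a tree of depth $h$. Thus $\varepsilon_0=p$.

In a tree of depth $h+2$, the observations in the subtree of each grandchild of the root can be simulated from a copy of its label that is erased with probability $2\varepsilon_h$. Suppose that some grandchild is erased, and reveal all the others. The root is then a uniform bit with only two noisy observations, which leaves error $p$. Hence
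$$\varepsilon_{h+2}\ge p\big(1-(1-2\varepsilon_h)^{d^2}\big).$$
The right side is increasing in $\varepsilon_h$ and has slope $2d^2p>1$ at zero. So there is an $\varepsilon>0$ with $\varepsilon_h\ge2\varepsilon$ for all even $h$.

Now attach a long path of equal labels to each leaf. If the paths are long enough, a sample from the root's posterior is wrong with probability at most $\varepsilon$. Any guess based on $X_W$ is still wrong with probability at least $2\varepsilon$. This proves the claim for even $h$. For odd $h$, use the tree of depth $h+1$. ∎

### 5.2 Grid Graphs

Consider a binary model with arbitrary node and edge factors on a two-dimensional grid, and let $p\le10^{-4}$. Then each marginal can be computed to expected error $\delta$ in time $\mathrm{poly}(1/\delta)$, independently of $N$.

At most $4(h+1)$ nodes border the ball $W$. Define a substitute prior $\nu$ by labeling these nodes uniformly among the labelings that the factors meeting $W$ allow, and then labeling $W$ from its conditional law. The algorithm outputs the marginal of $v$ given $X_W$ under $\nu$. Enumeration of the border and dynamic programming over rows compute it in time $2^{O(h)}$.

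The proof of (7) applies to $\nu$, because it never changes a label outside $W$. The true law of the border and $X_W$ has density at most $2^{4(h+1)}$ with respect to their law under $\nu$. Given both, the law of $Y_v$ is the same under the two priors. By (7) and Jensen's inequality, the expected error is at most
$$16^{h+1}(3\theta)^{h+1}\le0.96^{h+1}.$$
It suffices to take $h=O(\log(1/\delta))$.

### 5.3 Optimization with Semi-Random Predictions

Recent work uses noisy predictions of an optimal solution to improve approximation ratios for MaxCut and related problems [6, 16]. The emphasis there is on weak predictions. For predictions with a small constant error rate, our first stage finds an exact optimum of any bounded-degree instance.

Let $F(y)=\sum_fF_f(y_f)$ be an integer-valued objective on binary labels whose graph has degree at most $\Delta$. Let $Y$ be any maximizer of $F$. Each node is corrupted independently with probability $p$, where $0<p\le\frac14(4e\Delta)^{-10}$. An adversary chooses $X_v$ at the corrupted nodes, and $X_v=Y_v$ elsewhere. Run the first stage with
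$$\ell(y)=\Big(\frac p{1-p}\Big)^{|D(y,X)|},\qquad \psi\propto e^{\beta F},\qquad e^\beta=3\Big(\frac{1-p}p\Big)^N .$$

Since $\psi(y)\le\psi(Y)$, we have $\bar r(y)=\ell(y)/\ell(Y)$ in Lemma 4.2. For every $y$, this ratio is largest when the adversary flips all corrupted nodes. The lemma therefore still holds, with $\theta=2\sqrt{p(1-p)}$, and the rest of the analysis is deterministic.

With probability at least $1-\delta$, the output satisfies $\ell(z)\psi(z)\ge\ell(Y)\psi(Y)/2$. By the choice of $\beta$, this forces $F(z)>F(Y)-1$, so $z$ is optimal.

## 6 Discussion

The worst-case hardness of inference [7, 8] lets an adversary choose both the model and the evidence. We have shown that, at bounded degree, inference becomes tractable once the evidence is a sufficiently accurate noisy copy of a sample. The required accuracy does not depend on temperature, frustration or hard constraints. One consequence for generative modeling is that a sampler for the slightly noised distribution yields a sampler for the model itself, by applying Theorem 4.1 to its output. Any computational barrier along a diffusion for such a model must therefore occur above a fixed noise level.

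Several questions remain. For binary flips, the computational threshold lies between orders $\Delta^{-10}$ and $\Delta^{-1}$, and we do not know whether it matches the locality threshold $\Delta^{-2}$. Our lower bound concerns sampling, so computing marginals could have a different threshold. Finally, our algorithm is given the factors, and it would be useful to know whether the same guarantees are possible when they must be learned from samples.

## References

[1] F. Barahona. On the computational complexity of Ising spin glass models. *J. Phys. A*, 1982.

[2] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.*, 1993.

[3] A. Bhatt, M. Gupta, G. Kolossov and A. Montanari. Generating from discrete distributions using diffusions: insights from random constraint satisfaction problems. arXiv:2603.20589, 2026.

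[4] A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

[5] C. Borgs, J. Chayes, J. Kahn and L. Lovász. Left and right convergence of graphs with bounded degree. *Random Structures & Algorithms*, 2013.

[6] V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee and D. Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. *NeurIPS*, 2024.

[7] G. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 1990.

[8] P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 1993.

[9] L. Decreusefond and G. Zémor. On the error-correcting capabilities of cycle codes of graphs. *Combin. Probab. Comput.*, 1997.

[10] A. Duc, S. Dziembowski and S. Faust. Unifying leakage models: from probing attacks to noisy leakage. *EUROCRYPT*, 2014.

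[11] A. El Alaoui, R. Eldan, R. Gheissari and A. Piana. Fast relaxation of the random field Ising dynamics. arXiv preprint, 2023.

[12] A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Related Fields*, 2021.

[14] O. Fawzi, A. Grospellier and A. Leverrier. Efficient decoding of random errors for quantum expander codes. *STOC*, 2018.

[15] S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. PAMI*, 1984.

[16] S. Ghoshal, K. Makarychev and Y. Makarychev. Constraint satisfaction problems with advice. *SODA*, 2025.

[17] A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim. Tight error bounds for structured prediction. arXiv:1409.5834, 2014.

[18] M. Goldmann and A. Russell. The complexity of solving equations over finite groups. *Information and Computation*, 2002.

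[19] D. Gottesman. Fault-tolerant quantum computation with constant overhead. arXiv:1310.2984, 2013.

[20] T. Helmuth, H. Lee, W. Perkins, M. Ravichandran and Q. Wu. Approximation algorithms for the random field Ising model. *SIAM J. Discrete Math.*, 2023.

[21] T. Helmuth, W. Perkins and G. Regts. Algorithmic Pirogov–Sinai theory. *Probab. Theory Related Fields*, 2020.

[22] J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.

[23] A. Kovalev and L. Pryadko. Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. *Phys. Rev. A*, 2013.

[24] S. Mei and Y. Wu. Deep networks as denoising algorithms: sample-efficient learning of diffusion models in high-dimensional graphical models. arXiv preprint, 2023.

[25] S. Midha, S. Gopalakrishnan et al. Universal local decoders for confined quantum LDPC codes. arXiv:2612.17305, 2026.

[26] T. Richardson, A. Shokrollahi and R. Urbanke. Design of capacity-approaching irregular low-density parity-check codes. *IEEE Trans. Inform. Theory*, 2001.

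[27] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[28] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

[29] Y. F. Zhang and S. Gopalakrishnan. Stability of mixed-state phases under weak decoherence. arXiv:2511.01976, 2025.
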